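# Distribution-free learning of many-body time evolution without random probe states

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandyopadhyay, Molteni, Eisert, Dunjko and Jerbi recently proved a quantum-classical separation for learning the dynamics of an unknown low-intersection Hamiltonian. Their training data contain two kinds of randomness: half of the inputs are random stabilizer probes, and the evolution time is uniform in $[0,T]$. We ask which of the two the learner needs, and show that the probes can be removed entirely. For every constant-locality Hamiltonian and every distribution over product inputs, including a single fixed input, a linear program turns polynomially many single-shot local measurements into a Hamiltonian that reproduces the *full quantum state* throughout $[0,T]$. There is no genericity or conditioning assumption, and the true Hamiltonian need not be identifiable. For $M$ low-intersection terms, $\widetilde O(M^4T^6/\varepsilon^4)$ shots suffice. This gives a distribution-free learning separation with extensively many unknown parameters, as well as efficient tomography and certification of quench dynamics at polynomial times. The random time, in contrast, cannot be removed. Under a standard cryptographic assumption, prediction at one fixed time is hard for quantum learners, even with the probes and with complete knowledge of every output state.

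## I. Introduction

Predicting the dynamics of a many-body system from data is a natural task on which to seek a quantum learning advantage. Bandyopadhyay et al. [1] established such an advantage for low-intersection Hamiltonians with extensively many unknown coefficients. Their learner recovers the coefficients from examples with short evolution times and then simulates the result. Classical learners fail unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$.

The quantum guarantee of Ref. [1] holds only for input distributions that put half of their weight on random stabilizer product states. Probably approximately correct (PAC) learning, as originally formulated [2], asks for more: the learner should succeed on whichever inputs it happens to receive. The distinction also matters physically, since a quench experiment often starts from one state, such as a Néel state. This leads to our question:

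> *Can many-body dynamics be learned efficiently from the inputs on which it is to be predicted, without any random probes?*

There are reasons to expect a negative answer. Without probes, the data may leave many coefficients undetermined, and an interaction may remain dormant until the state is highly entangled. Local marginals of such a state do not determine it. Moreover, local Hamiltonians can evaluate pseudorandom functions.

Nevertheless, the answer is positive. Our contributions are the following.

1. **Random probes are unnecessary.** Given few-body labels at uniformly random times, a classical linear program learns any $k$-local Hamiltonian well enough to reproduce its action on any distribution of product inputs (Theorem 1). The guarantee is in global fidelity. One randomized single-qubit readout per example is enough.
2. **The separation is distribution-free.** The quantum learner succeeds on all these distributions, while classical hardness persists (Theorem 2).
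3. **Varying the time is necessary.** At a fixed time the task is cryptographically hard for quantum learners, even when the probes are retained and the labels reveal the whole output state (Theorem 3).

The idea behind the first result is short. Let $\Delta$ be the difference between the true Hamiltonian $H$ and a candidate. Then

$$
[H,\Delta^2]=\big[\{H,\Delta\},\Delta\big].\tag{1}
$$

The left side governs the growth of $\|\Delta\psi(t)\|^2$. The right side is the commutator of $\Delta$ with a few-body observable, so its expectation vanishes whenever the candidate fits the few-body equations of motion. Thus a discrepancy that is initially inactive cannot become active without showing up in the data.

Our labels are broader than those of Ref. [1]. We use Pauli observables of weight at most $3k-1$, including correlators between distant terms, whereas Ref. [1] uses one observable $Q_a$ per term. Some such change is unavoidable (Proposition 1). The resulting picture is as follows.

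| Inputs | Time | Labels | Quantum learning |
|---|---|---|---|
| half random probes | uniform | $(Q_a)_a$ | efficient [1] |
| arbitrary product states | uniform | few-body, one shot | efficient (Theorem 1) |
| half random probes | fixed | whole output state | hard (Theorem 3) |
| arbitrary product states | uniform | an admissible choice of $(Q_a)_a$ | hard (Proposition 1) |

**Organization.** Section II reviews earlier work, and Sections III and IV set up the problem. Section V presents the learner, Section VI the hardness results, and Section VII a discussion. Complete proofs are in the appendices.

## II. Related works

### A. Supervised learning of dynamics

General results on predicting quantum processes rely on locally randomized inputs [3, 4]. Distribution-free separations are known when the evolution is known and the observable is unknown [5]. For an unknown Hamiltonian, Barthe et al. [6] handle logarithmically many parameters. Drawing on Ref. [7], they observe that scalar labels make the general case cryptographically hard. Ref. [1] handles extensively many parameters by using probes and vector labels.

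**Relation to this work.** To our knowledge, Theorem 1 is the first efficient guarantee that allows both extensively many unknown couplings and arbitrary distributions over product inputs.

### B. Hamiltonian learning with restricted inputs

Worst-case algorithms such as that of Ref. [8] choose their input states. Fitting linear constraints derived from equations of motion or conservation laws is an established alternative [9–11], with an accuracy governed by a spectral gap of the constraint matrix. Covariance matrices play the same role in learning from an eigenstate [12].

Closest to our setting, Rattacaso, Passarelli and Lucignano [13] learn from a single trajectory. Their method uses full state tomography, and its error depends on the inverse of a time-integrated covariance matrix. They mention partial tomography as a future direction.

Recent work proves good conditioning for generic Hamiltonians. Gong et al. [14] treat smoothed Hamiltonians under restricted preparation and measurement. In their single-input model, which allows only computational-basis readout, they learn a five-parameter translation-invariant family. Cedillo Vayson de Pradenne, Cotler and Huang [15] recover random Hamiltonians, up to scale, from random probes at one randomly drawn time.

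**Relation to this work.** Our algorithm also fits equations of motion. The new point is that *every* approximate solution of a suitable linear system generates nearly the correct states, however degenerate that system is. We borrow polynomial derivative estimation from Refs. [16, 17], and the standard Duhamel error estimate used in variational dynamics [18].

### C. Tomography of quench states

States obtained by local evolution from a product state can be reconstructed and certified through parent Hamiltonians [19, 20]. The guarantees deteriorate at least exponentially with the evolution time, because the required marginals grow with the light cone.

**Relation to this work.** We use marginals of fixed size, taken along the trajectory, and obtain polynomial dependence on time. In spirit this resembles the Runge–Gross theorem [21], in which a history of densities determines a wave function. There the interaction is known and a one-body potential is unknown. Here all couplings are unknown but constant in time.

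## III. Preliminaries

Let $E_1,\dots,E_M$ be distinct non-identity Pauli strings on $n$ qubits. Each has weight at most $k$, and each qubit lies in at most $g\le M$ of their supports. We write

$$
H(\lambda)=\sum_{a=1}^M\lambda_aE_a,\qquad \lambda\in[-1,1]^M .
$$

The family is *low-intersection* if $k,g=O(1)$. Our learner only needs $k=O(1)$. If the interaction graph is unknown, one can take the $E_a$ to be all Pauli strings of weight at most $k$.

An input $x$ is a classical description of a pure product state $|\psi_x\rangle=\bigotimes_i|s_i\rangle$. Put $|\psi_x^\mu(t)\rangle=e^{-iH(\mu)t}|\psi_x\rangle$. The true parameter is always $\lambda$. We abbreviate $H=H(\lambda)$ and write $\langle A\rangle_{x,t}$ for the expectation of $A$ in $|\psi_x^\lambda(t)\rangle$. For an operator with Pauli expansion $A=\sum_P\alpha_PP$, let $\|A\|_{\rm P}=\sum_P|\alpha_P|$.

The labels of Ref. [1] are the expectations of $Q_a=2iP_aE_a$, where $P_a$ may be any single-qubit Pauli operator that anticommutes with $E_a$.

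Our lower bounds against quantum learners use the following assumption.

**Assumption 1.** There is a uniform family of $\mathsf{NC}^1$ circuits $F(\kappa,z)\in\{0,1\}$, with $z\in\{0,1\}^m$ and a random key $\kappa$, that is unpredictable in the following sense. Given polynomially many examples $(z,F(\kappa,z))$ with uniform $z$, any quantum polynomial-time algorithm predicts $F(\kappa,z')$ on a fresh uniform $z'$ with probability at most $2/3$, for all large $m$.

Any quantum-secure weak pseudorandom function in $\mathsf{NC}^1$ suffices. One example is the construction of Ref. [22], under the quantum hardness of ring learning with errors with the parameters used there.

## IV. Learning problem

**Definition 1 (Training data).** Fix $T\ge1$ and an arbitrary distribution $\mathcal D$ over inputs. The learner receives independent examples $(x,t,y)$, where $x\sim\mathcal D$ and, independently, $t\sim\mathsf{Unif}[0,T]$. The label $y$ specifies a number $y_P$ for every Pauli string $P$ of weight at most $3k-1$, such that

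$$
\mathbb E[y_P\mid x,t]=\langle P\rangle_{x,t},\qquad |y_P|\le B,\qquad y_I=1 .
$$

We extend this linearly by $y(A)=\sum_P\alpha_Py_P$.

Exact expectation values have $B=1$. Measuring every qubit of one copy in a random Pauli basis gives a valid label with $B=3^{3k-1}$ [23]. No input needs to occur twice.

**Definition 2 (Learning condition).** A learner is *efficient and distribution-free* if, for all $\lambda$ and $\mathcal D$, it outputs with probability at least $1-\delta$ a hypothesis $h$ satisfying

$$
\mathbb E_{x,t}\max_{P}\big|h_P(x,t)-\langle P\rangle_{x,t}\big|\le\varepsilon .\tag{2}
$$

Here $P$ ranges over the strings in Definition 1, and the expectation includes any randomness in $h$. Training and evaluation must take time $\mathrm{poly}(n,T,1/\varepsilon,1/\delta)$.

We will control a stronger loss, the mean worst-time infidelity

$$
\mathcal I(\mu)=\mathbb E_{x\sim\mathcal D}\ \max_{0\le t\le T}\Big(1-\big|\langle\psi^\mu_x(t)|\psi_x^\lambda(t)\rangle\big|^2\Big).
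$$

## V. Quantum learnability

For each input $x$, define the parent Hamiltonian $G_x=\sum_i(I-|s_i\rangle\langle s_i|_i)$ and the test observables

$$
A_{ab}=\big\{E_a,\ E_b-\langle E_b\rangle_{x,0}I\big\},\qquad C_b=i[G_x,E_b].\tag{3}
$$

We suppress their dependence on $x$. The learner fits the equations of motion of the $A_{ab}$ over the whole interval, and those of the $C_b$ at time zero. Expectations at time zero are computed classically from $x$.

---

**Algorithm 1. Training without probes**

**Input:** $N$ examples, and the weight function $\omega$ of Lemma 3.

1. With $\operatorname{avg}$ denoting the average over examples, form the following affine functions of $\mu$:
$$
\begin{aligned}
\widehat R_{ab}(\mu)&=\operatorname{avg}\big[\,y(A_{ab})-\langle A_{ab}\rangle_{x,0}-(T-t)\,y\big(i[H(\mu),A_{ab}]\big)\big],\\
\widehat S_b(\mu)&=\operatorname{avg}\big[\,\omega(t)\,y(C_b)-\langle i[H(\mu),C_b]\rangle_{x,0}\big].
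\end{aligned}
$$
2. By linear programming, find a minimizer $\hat\lambda\in[-1,1]^M$ of
$$
\widehat{\mathcal E}(\mu)=\sum_b|\widehat S_b(\mu)|+2\sum_{a,b}|\widehat R_{ab}(\mu)| .
$$

**Output:** $\hat\lambda$.

---

At inference, a quantum computer simulates $H(\hat\lambda)$ on the new input and measures the desired observables.

**Theorem 1 (Distribution-free learnability, informal).** *For every $k$-local Hamiltonian with constant $k$ and every distribution over product inputs, Algorithm 1 achieves $\mathcal I(\hat\lambda)\le\varepsilon^2$ with high probability, in polynomial time. In the low-intersection case it needs $\widetilde O(M^4T^6/\varepsilon^4)$ single-shot examples.*

*Proof sketch.* Let $\Delta=H-H(\mu)$, shifted to have zero mean in the input state. The quantity $v(t)=\|\Delta\psi_x^\lambda(t)\|^2$ bounds the squared rate at which the two evolutions separate. The equations for $C_b$ bound $v(0)$, because $G_x$ has a unit gap. By Eq. (1), the equations for $A_{ab}$ bound the subsequent growth of $v$. Both bounds are linear in the state, so they can be averaged over $x$ before taking absolute values. This is why one time per input is enough. The result is $\mathcal I(\mu)\le T^2\mathcal E(\mu)$, where $\mathcal E$ is the population objective. Concentration completes the argument. The formal statement is Theorem 5 in Appendix A. ∎

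If $\mathcal D$ is a point mass, this is a tomography result. From single-qubit measurements on one quench, the learner obtains a description from which it can prepare every state on the trajectory, regardless of entanglement.

## VI. Quantum advantage and its limits

### A. Classical hardness

**Theorem 2 (Distribution-free separation).** *There is a low-intersection family, with $T=\mathrm{poly}(n)$, that has an efficient distribution-free quantum learner. It has no such classical learner, even for exact labels and $\varepsilon=1/48$, unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$.*

The quantum half is Theorem 1. The classical half uses the construction of Ref. [1]. Appendix B checks that their argument survives the larger label set.

### B. Quantum hardness at a fixed time

**Theorem 3 (Probes cannot replace the random time).** *Under Assumption 1, there are a $4$-local low-intersection family, a time $\tau=\mathrm{poly}(n)$, and an input distribution for which no polynomial-time quantum learner achieves Eq. (2) at $t=\tau$ with $\varepsilon=\delta=1/20$, when all examples have $t=\tau$. The distribution is an equal mixture of uniformly random stabilizer product states and a distribution over computational basis states. Hardness persists if the learner may query every Pauli expectation, and request copies, of each training output state.*

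*Proof sketch.* Embedding a pseudorandom function in a clock Hamiltonian is not enough. Probes excite every term, and energy conservation alone can reveal the coefficients [11, 15]. We therefore build a Hamiltonian whose evolution at time $\tau$ is *exactly the identity* on all but an exponentially small fraction of probes.

Control qubits route a collection of spin chains through a branching program. Each chain has a perfect revival, unless a distinguished end on one side is connected to a distinguished end on the other. On designated basis inputs this happens exactly when $F(\kappa,z)=1$, and its only effect is to exchange two fixed bits. All labels can thus be produced from random examples of $F$. Appendix C gives the construction. ∎

### C. Quantum hardness with the original labels

**Proposition 1.** *Under Assumption 1, there are a low-intersection family and an admissible choice of the $P_a$ for which the labels $(\langle Q_a\rangle_{x,t})_a$, at uniformly random times, admit no efficient distribution-free quantum learner.*

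This adapts the scalar-label obstruction of Refs. [6, 7]. The proof is in Appendix D.

## VII. Discussion

### A. Comparison with earlier work

The learner of Ref. [1] estimates every coefficient, using $O(M^5T^6\varepsilon^{-5}\log(M/\delta))$ exactly labeled examples. Our bound is no larger, up to logarithms, although our examples are single shots on arbitrary inputs. In exchange, we use $O(M^2)$ observables instead of $M$, and our guarantee is restricted to the training distribution and the interval $[0,T]$. Late-time examples, which the earlier learner discards, expose the interactions that the input does not initially excite.

Neither time independence nor the restriction on inputs can simply be dropped. The Hamiltonians $\pm Z_1$ take a GHZ state to orthogonal states while leaving every proper marginal unchanged. A time-dependent Hamiltonian can first prepare that GHZ state from a product state.

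### B. Summary and future directions

Of the two sources of randomness in Ref. [1], only the time is needed once few-body correlators are available. We close with two consequences and some open questions.

**Certified quantum simulation.** The bound in Theorem 5 holds for all candidates at once, including an experimenter's intended Hamiltonian. If the device is promised to prepare the product input and to run some time-independent Hamiltonian from the family, $\widehat{\mathcal E}$ certifies the global fidelity without any simulation of the dynamics.

**Pseudorandom states.** Cui et al. [24] ask whether constant-locality dynamics can produce pseudorandom states. For product inputs and polynomial times, Theorem 1 rules out security against an adversary who also receives copies at known, uniformly random intermediate times.

**Open questions.** We do not know whether geometrically local marginals suffice, or whether the theorem extends to mixed product inputs or dissipative evolution. We have not optimized the exponents.

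## References

1. R. Bandyopadhyay, R. Molteni, J. Eisert, V. Dunjko and S. Jerbi, *Provable learning separation for predicting time-evolution of quantum many-body systems*, arXiv:2607.06472.
2. L. G. Valiant, Commun. ACM **27**, 1134 (1984).
3. H.-Y. Huang, S. Chen and J. Preskill, *Learning to predict arbitrary quantum processes*, arXiv:2210.14894.
4. M. C. Caro et al., Nat. Commun. **14**, 3751 (2023).
5. R. Molteni, C. Gyurik and V. Dunjko, npj Quantum Inf. **12**, 19 (2026).
6. A. Barthe, M. Yaghubi Rad, M. Grossi and V. Dunjko, arXiv:2506.17089.
7. S. Arunachalam, A. B. Grilo and A. Sundaram, SIAM J. Comput. **50**, 972 (2021).
8. J. Haah, R. Kothari and E. Tang, Nat. Phys. **20**, 1027 (2024).
9. E. Bairey, I. Arad and N. H. Lindner, Phys. Rev. Lett. **122**, 020504 (2019).
10. A. Zubida, E. Yitzhaki, N. H. Lindner and E. Bairey, arXiv:2108.08824.
11. Z. Li, L. Zou and T. H. Hsieh, Phys. Rev. Lett. **124**, 160502 (2020).
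12. X.-L. Qi and D. Ranard, Quantum **3**, 159 (2019).
13. D. Rattacaso, G. Passarelli and P. Lucignano, *High-accuracy Hamiltonian learning via delocalized quantum state evolutions*, arXiv:2204.03997.
14. W. Gong, M. Ma, S. Chen, J. Cotler and H.-Y. Huang, *Out-of-control Hamiltonian learning*, arXiv:2610.06709.
15. C. Cedillo Vayson de Pradenne, J. Cotler and H.-Y. Huang, *Learning Hamiltonians at long times*, arXiv:2606.05690.
16. D. Stilck França, L. A. Markovich, V. V. Dobrovitski, A. H. Werner and J. Borregaard, arXiv:2205.09567.
17. A. Gu, L. Cincio and P. J. Coles, Nat. Commun. **15**, 312 (2024).
18. C. Lubich, *From Quantum to Classical Molecular Dynamics* (EMS, 2008).
19. B. P. Lanyon et al., *Efficient tomography of a quantum many-body system*, arXiv:1612.08000.
20. M. Holzäpfel and M. B. Plenio, arXiv:1712.04396.
21. E. Runge and E. K. U. Gross, Phys. Rev. Lett. **52**, 997 (1984).
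22. A. Banerjee, C. Peikert and A. Rosen, *Pseudorandom functions and lattices*, EUROCRYPT 2012.
23. H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).
24. L. Cui, T. Schuster, L. Mao, H.-Y. Huang and F. Brandão, *Random unitaries from Hamiltonian dynamics*, arXiv:2510.08434.
25. H. Hochstadt, Linear Algebra Appl. **8**, 435 (1974).
26. D. A. Barrington, J. Comput. Syst. Sci. **38**, 150 (1989).
27. M. Kearns and L. Valiant, J. ACM **41**, 67 (1994).
28. M. Christandl, N. Datta, A. Ekert and A. J. Landahl, Phys. Rev. Lett. **92**, 187902 (2004).

## Appendix A: Quantum learnability

### 1. From equations of motion to fidelity

Fix a candidate $\mu\in[-1,1]^M$, and put $u=\lambda-\mu$ and $\Delta=\sum_bu_bE_b$. For an observable $A$, the residual of the candidate's equation of motion on the true trajectory is

$$
r_A(x,t)=\frac{d}{dt}\langle A\rangle_{x,t}-\langle i[H(\mu),A]\rangle_{x,t}=\langle i[\Delta,A]\rangle_{x,t}.
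$$

Define

$$
R_{ab}(\mu)=\mathbb E_x\int_0^T\Big(1-\frac tT\Big)r_{A_{ab}}(x,t)\,dt,\qquad S_b(\mu)=\mathbb E_x\,r_{C_b}(x,0),
$$

and let $\mathcal E(\mu)=\sum_b|S_b(\mu)|+2\sum_{a,b}|R_{ab}(\mu)|$. Finally, set

$$
\Delta_x=\Delta-\langle\Delta\rangle_{x,0}I,\qquad v_x(t)=\langle\Delta_x^2\rangle_{x,t}.
$$

**Lemma 1 (Residuals control the discrepancy).** *For every $x$ and $t$,*

$$
v_x(0)\le-\frac12\sum_bu_b\,r_{C_b}(x,0),\qquad v_x'(t)=-\sum_{a,b}\lambda_au_b\,r_{A_{ab}}(x,t).
$$

*Proof.* We have $\sum_bu_bC_b=i[G_x,\Delta]$ and $G_x|\psi_x\rangle=0$. Hence

$$
\sum_bu_b\,r_{C_b}(x,0)=-\big\langle[\Delta,[G_x,\Delta]]\big\rangle_{x,0}=-2\langle\Delta G_x\Delta\rangle_{x,0}.
$$

Since $G_x\succeq I-|\psi_x\rangle\langle\psi_x|$,

$$
\langle\Delta G_x\Delta\rangle_{x,0}\ge\langle\Delta^2\rangle_{x,0}-\langle\Delta\rangle_{x,0}^2=v_x(0).
$$

This proves the first claim. For the second, expand

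$$
[\{H,\Delta_x\},\Delta_x]=H\Delta_x^2+\Delta_xH\Delta_x-\Delta_xH\Delta_x-\Delta_x^2H=[H,\Delta_x^2].
$$

The operators $\Delta_x$ and $\Delta$ differ by a scalar, so

$$
v_x'(t)=\langle i[H,\Delta_x^2]\rangle_{x,t}=-\big\langle i[\Delta,\{H,\Delta_x\}]\big\rangle_{x,t}.
$$

By Eq. (3), $\{H,\Delta_x\}=\sum_{a,b}\lambda_au_bA_{ab}$. ∎

**Theorem 4 (Stability).** *For all $\mathcal D$ and all $\lambda,\mu\in[-1,1]^M$,*

$$
\mathcal I(\mu)\le T^2\,\mathcal E(\mu).
$$

*Moreover, $\mathcal E(\mu)=0$ if and only if $\mathcal I(\mu)=0$.*

*Proof.* Let $K=H(\mu)+\langle\Delta\rangle_{x,0}I$, so that $H-K=\Delta_x$. Then

$$
\frac d{dt}\,e^{iKt}|\psi_x^\lambda(t)\rangle=-ie^{iKt}\Delta_x|\psi_x^\lambda(t)\rangle ,
$$

and this vector has norm $\sqrt{v_x(t)}$. Integration and Cauchy–Schwarz give, for every $t\le T$,

$$
\big\||\psi_x^\lambda(t)\rangle-e^{-iKt}|\psi_x\rangle\big\|^2\le T\int_0^Tv_x(s)\,ds .
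$$

The vector $e^{-iKt}|\psi_x\rangle$ equals $|\psi_x^\mu(t)\rangle$ up to a phase. Also, $1-|\langle\phi|\psi\rangle|^2\le\|\phi-\psi\|^2$ for unit vectors. Therefore

$$
\mathcal I(\mu)\le T^2\,\mathbb E_x\frac1T\int_0^Tv_x(t)\,dt=T^2\,\mathbb E_x\Big[v_x(0)+\int_0^T\Big(1-\frac tT\Big)v_x'(t)\,dt\Big],
$$

where the equality is integration by parts. The numbers $\lambda_a$ and $u_b$ do not depend on $x$. Lemma 1 thus bounds the last expectation by

$$
-\frac12\sum_bu_bS_b(\mu)-\sum_{a,b}\lambda_au_bR_{ab}(\mu).
$$

This is at most $\mathcal E(\mu)$, because $|\lambda_a|\le1$ and $|u_b|\le2$.

Conversely, suppose $\mathcal I(\mu)=0$. For almost every $x$, the two density matrices agree on $[0,T]$. The true trajectory then obeys the equations of motion of $H(\mu)$, so all residuals vanish. ∎

### 2. Estimating the residuals

**Lemma 2 (Size of the test observables).**

1. *$\|A_{ab}\|_{\rm P}\le4$. The commutator $[E_c,A_{ab}]$ is nonzero for at most $2kg$ indices $c$, taken from a set independent of $x$. It has Pauli norm at most $8$ and contains only strings of weight at most $3k-1$.*
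2. *$C_b$ is supported within $\operatorname{supp}E_b$, and $\|\mathrm{ad}_H^j(C_b)\|_{\rm P}\le2k\,j!\,(2kg)^j$ for all $j\ge0$.*

*Proof.* A set of $w$ qubits meets at most $wg$ terms. The commutator of a term with a Pauli string of weight $w$ is either zero or, up to a phase, twice a string of weight at most $w+k-1$. Item 1 follows, since $A_{ab}$ is supported on $\operatorname{supp}E_a\cup\operatorname{supp}E_b$.

Write $G_x=\frac12\sum_i(I-\vec r_i\cdot\vec\sigma_i)$ with unit Bloch vectors $\vec r_i$. Only the qubits in $\operatorname{supp}E_b$ contribute to $C_b$, each with Pauli norm at most $\|\vec r_i\|_1<2$. This proves the case $j=0$. Before the $l$-th commutator with $H$, all strings have weight at most $lk$. That commutator therefore multiplies the Pauli norm by at most $2lkg$. ∎

**Lemma 3 (Derivative from a random time).** *For every integer $d\ge1$ there is an explicit function $\omega$ on $[0,T]$, with $|\omega|\le16k^2g^2T(d+1)^4$, such that for all $x$ and $b$,*

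$$
\Big|\mathbb E_t\big[\omega(t)\langle C_b\rangle_{x,t}\big]-\frac d{dt}\langle C_b\rangle_{x,t}\big|_{t=0}\Big|\le8k^2g\,(d+1)^42^{-d}.
$$

*Proof.* Let $\mathcal P_l$ be the shifted Legendre polynomials on $[0,1]$. They satisfy $\int_0^1\mathcal P_l^2=1/(2l+1)$, $|\mathcal P_l|\le1$ and $|\mathcal P_l'(0)|=l(l+1)$. Put

$$
\chi=\sum_{l=0}^d(2l+1)\mathcal P_l'(0)\mathcal P_l .
$$

By orthogonality, $\int_0^1\chi f=f'(0)$ for every polynomial $f$ of degree at most $d$. Also $|\chi|\le\sum_{l\le d}(2l+1)l(l+1)\le(d+1)^4$.

Let $t_0=1/(4kg)$. Set $\omega(t)=Tt_0^{-2}\chi(t/t_0)$ for $t\le t_0$, and $\omega(t)=0$ otherwise. Write $\langle C_b\rangle_{x,t}=\sum_jf_jt^j$. Lemma 2 gives $|f_j|t_0^j\le2k\,2^{-j}$. Hence

$$
\mathbb E_t\big[\omega(t)\langle C_b\rangle_{x,t}\big]=f_1+\frac1{t_0}\sum_{j>d}f_jt_0^j\int_0^1\chi(s)s^j\,ds ,
$$

and the last term is at most $4kg\cdot2k\,2^{-d}(d+1)^4$ in absolute value. ∎

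### 3. Sample and time complexity

**Theorem 5 (Distribution-free learnability, formal).** *Let $0<\varepsilon,\delta\le1/2$. There are*

$$
d=O\Big(\log\frac{kMT}{\varepsilon}\Big),\qquad N=O\Big(\frac{k^6g^2B^2M^4T^6d^8}{\varepsilon^4}\log\frac M\delta\Big)
$$

*such that, for every $\lambda$ and $\mathcal D$, the following hold with probability at least $1-\delta$:*

1. *Every $\mu\in[-1,1]^M$ satisfies $\mathcal I(\mu)\le T^2\widehat{\mathcal E}(\mu)+\varepsilon^2/2$.*
2. *Every $\mu\in[-1,1]^M$ with $\mathcal I(\mu)=0$ satisfies $T^2\widehat{\mathcal E}(\mu)\le\varepsilon^2/2$.*
3. *The output of Algorithm 1 satisfies $\mathcal I(\hat\lambda)\le\varepsilon^2$.*

*For constant $k$ and $B$, this gives an efficient distribution-free quantum learner whose training is classical.*

*Proof.* Integration by parts gives

$$
R_{ab}(\mu)=\mathbb E_{x,t}\big[\langle A_{ab}\rangle_{x,t}-\langle A_{ab}\rangle_{x,0}-(T-t)\langle i[H(\mu),A_{ab}]\rangle_{x,t}\big].
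$$

By Lemma 2, the labels cover all operators that appear here. Thus $\widehat R_{ab}$ is an unbiased estimator of $R_{ab}$. Lemma 3 bounds the bias of $\widehat S_b$, uniformly in $\mu$.

Together, these affine functions have at most $(M^2+M)(M+1)\le4M^3$ coefficients. Each coefficient is an average of $N$ independent bounded variables. Since $|y(A)|\le B\|A\|_{\rm P}$, the bounds on these variables are:

| Function | Constant term | Each linear coefficient | Nonzero linear coefficients |
|---|---|---|---|
| $\widehat R_{ab}$ | $8B$ | $8BT$ | at most $2kg$ |
| $\widehat S_b$ | $32k^3g^2BT(d+1)^4$ | $4k$ | at most $kg$ |

Let $\xi=\sqrt{2\ln(8M^3/\delta)/N}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every coefficient differs from its mean by at most $\xi$ times its tabulated bound. Summing these errors and using $g\le M$ gives

$$
\sup_{\mu\in[-1,1]^M}\big|\widehat{\mathcal E}(\mu)-\mathcal E(\mu)\big|\le84k^3gBTM^2(d+1)^4\,\xi+8k^2gM(d+1)^42^{-d}.
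$$

The stated $d$ and $N$ make each term at most $\varepsilon^2/(6T^2)$. Computing the coefficients to inverse-polynomial precision adds at most the same amount. The total error is therefore at most $\varepsilon^2/(2T^2)$.

Items 1 and 2 now follow from Theorem 4. Item 3 follows from these, since $\widehat{\mathcal E}(\hat\lambda)\le\widehat{\mathcal E}(\lambda)$.

The linear program has $O(M^2)$ variables and constraints and is solvable in polynomial time. For inference, the expectations of a Pauli string in two pure states differ by at most twice the square root of their infidelity. By Jensen's inequality, the predictions of $H(\hat\lambda)$ have loss at most $2\varepsilon$ in Eq. (2). Hamiltonian simulation and repeated measurement evaluate them in polynomial time with additional expected error at most $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

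## Appendix B: Classical hardness

We use the following result from Appendix B of Ref. [1]. For every promise problem in $\mathsf{BQP}$, there are a low-intersection Hamiltonian on polynomially many qubits, a polynomial time $T$, a signed two-qubit Pauli observable $Q$, and an efficient encoding $z\mapsto x(z)$ into basis states, such that

$$
\bar q(z):=\mathbb E_t\langle Q\rangle_{x(z),t}
$$

is at most $-1/6$ on yes-instances and at least $1/6$ on no-instances.

*Proof of Theorem 2.* Apply this result to a complete problem, and suppose that a classical learner exists. Fix any distribution $\nu$ on instances of a given length. Some run of the learner outputs a classical hypothesis with loss at most $1/48$, whose size is bounded by a polynomial independent of $\nu$. We use only the existence of this hypothesis, so the cost of producing the labels is irrelevant.

Clip its prediction for $Q$ to $[-1,1]$, and let $\bar h(z)$ be the mean prediction over time. By Markov's inequality, $|\bar h(z)-\bar q(z)|<1/12$ except with $\nu$-probability $1/4$. A constant number of evaluations at random times estimates $\bar h(z)$ within $1/12$, except with probability $1/12$. Taking the sign and fixing the randomness gives a polynomial-size circuit with error at most $1/3$ under $\nu$.

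Since $\nu$ was arbitrary, the minimax theorem gives a distribution over such circuits that errs with probability at most $1/3$ on every instance. By a Chernoff bound and a union bound, some majority of $O(|z|)$ of them is correct on all instances. Hence $\mathsf{BQP}\subseteq\mathsf{P/poly}$. ∎

## Appendix C: Quantum hardness at a fixed time

### 1. Chains with exact revivals

Write $e_j$ for the standard basis vectors and $\Pi=e_1e_1^\dagger$. The next lemma uses the classical reconstruction of a Jacobi matrix from two interlacing spectra; see, e.g., Ref. [25].

**Lemma 4.** *Let $L\ge2$, $D=(2L+1)^2$ and $\alpha=2D$. There are Hermitian matrices $h_0$ and $h_1$, of sizes $2D$ and $4D+1$, with the following properties.*

1. *$h_0$ is real and tridiagonal, and $h_1$ has the same leading $L\times L$ block. Moreover, $(h_1)_{ij}=0$ if $|i-j|>3$ or if $i<L<j$.*
2. *$h_0$, $h_0+\alpha\Pi$ and $h_1$ have integer spectra. These three matrices and $h_1+\alpha\Pi$ have norm at most $2D$.*
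3. *$e^{-2\pi i(h_1+\alpha\Pi)}e_{L+1}=e_{L+2}$.*

*Proof.* **Step 1: the spectra.** Define

$$
p(E)=\prod_{j=1}^D\big(E^2-(2j-1)^2\big),\qquad q(E)=p(E+1),\qquad c=p(0)^2/2 .
$$

Euler's product for the cosine gives

$$
\cos\frac{\pi E}2=\frac{p(E)}{p(0)}\,\rho(E),\qquad \rho(E)=\prod_{j>D}\Big(1-\frac{E^2}{(2j-1)^2}\Big).\tag{4}
$$

For $|E|\le2D$ we have $0<\rho(E)\le1$. We also have $\rho(E)\ge1-E^2/(4D)$, because $\sum_{j>D}(2j-1)^{-2}\le1/(4D)$.

It follows that $p^2-c$ is positive at the even integers of $[-2D,2D]$ and negative at the odd ones. Since its degree is $4D$, it has exactly one zero in each interval $(j,j+1)$ for $j=-2D,\dots,2D-1$. The zeros of $pq$ are precisely these integers $j$.

Thus, for both pairs $(P,Q)=(p,q)$ and $(P,Q)=(p^2-c,pq)$, the zeros strictly interlace, with each zero of $P$ to the right of the corresponding zero of $Q$.

**Step 2: the matrices.** By interlacing, the rational functions

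$$
\Phi_0=1-\frac pq,\qquad \Phi_1=1-\frac{p^2-c}{pq}=\Phi_0+\frac c{pq}
$$

have simple real poles with positive residues. Both behave as $\alpha/E$ at infinity. So $\Phi_\nu/\alpha$ is the Stieltjes transform of a probability measure on its poles. Let $J_\nu$ be the Jacobi matrix of that measure, so that

$$
e_1^\dagger(E-J_\nu)^{-1}e_1=\Phi_\nu(E)/\alpha .
$$

The rank-one determinant formula gives $\det(E-J_\nu-\alpha\Pi)=(1-\Phi_\nu)\det(E-J_\nu)$. The characteristic polynomials of

$$
J_0,\qquad J_0+\alpha\Pi,\qquad J_1,\qquad J_1+\alpha\Pi
$$

are therefore $q$, $p$, $pq$ and $p^2-c$, respectively.

Since $\Phi_1-\Phi_0=O(E^{-4D})$, the two measures have the same moments through order $4D-2$. The moments through order $2L-1$ determine the leading $L\times L$ block of a Jacobi matrix, so these blocks agree. Set $h_0=J_0$.

**Step 3: an orthogonal transfer.** Let $V=\exp\big(-2\pi i[(J_1+\alpha\Pi)\oplus0]\big)$, where the zero block is one-dimensional.

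Consider the $2(2L+1)$ zeros $E$ of $p^2-c$ with $|E|<\sqrt D$. They are nonzero, so $3/4\le\rho(E)<1$. By Eq. (4),

$$
\cos\pi E=\rho(E)^2-1\in[-7/16,0).
$$

Hence $-1<\cos2\pi E<0$. These zeros come in pairs $\pm E$. Consequently $V$ has $2L+1$ orthonormal eigenvectors with eigenvalues in the open second quadrant, and another $2L+1$ with eigenvalues in the open third quadrant.

Call $\mathcal T=\operatorname{span}(e_j:j>L)$ the tail. The requirements $s\in\mathcal T$ and $Vs\in\mathcal T$ are $2L$ homogeneous linear conditions. The span of each of the two sets of eigenvectors therefore contains a unit vector satisfying them. Call these vectors $s_+$ and $s_-$, and let $s_0$ be the last coordinate vector.

The three numbers $s_+^\dagger Vs_+$, $s_-^\dagger Vs_-$ and $s_0^\dagger Vs_0$ lie in the open second quadrant, in the open third quadrant, and at $1$. Some convex combination of them, with weights $\theta_+,\theta_-,\theta_0$, is zero. The three vectors belong to mutually orthogonal invariant subspaces of $V$. So

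$$
s=\sqrt{\theta_+}\,s_++\sqrt{\theta_-}\,s_-+\sqrt{\theta_0}\,s_0
$$

satisfies $s^\dagger Vs=0$. Thus $s$ and $Vs$ are orthonormal vectors in $\mathcal T$.

**Step 4: restoring locality.** Let $J_{\mathcal T}$ be the compression of $J_1\oplus0$ to $\mathcal T$. We build an orthonormal basis of $\mathcal T$. Take $f_1=s$ and $f_2=Vs$, and choose $f_3$ so that $e_{L+1}\in\operatorname{span}(f_1,f_2,f_3)$. Then, until the basis is complete, choose $f_{j+3}$ so that $J_{\mathcal T}f_j\in\operatorname{span}(f_1,\dots,f_{j+3})$.

Let $h_1$ be $J_1\oplus0$ written in the basis $(e_1,\dots,e_L,f_1,f_2,\dots)$. Item 1 follows from this construction and Hermiticity. The change of basis fixes $\Pi$, so items 2 and 3 follow from Steps 2 and 3. ∎

### 2. The routing network

Barrington's theorem [26] converts the $\mathsf{NC}^1$ circuit $F$ into a polynomially long product of permutations of $\{1,\dots,5\}$, each selected by one bit of $(\kappa,z)$. The product is the identity if $F=0$ and a prescribed $5$-cycle if $F=1$. Choose a cycle that sends $5$ to $1$.

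Decomposing each permutation into adjacent transpositions gives a key-independent sequence of *switches*. Each switch exchanges two adjacent wires if a specified literal of $(\kappa,z)$ is true.

Use $W=m+5$ wires, and precede the program by $m$ *mask switches*. Mask switch $i$ exchanges wires $W-i+1$ and $W-i$ if mask bit $i$ equals $1$. Follow the route that starts on wire $W$:

- If some mask bit is $0$, the route ends on a wire numbered at least $6$.
- If all mask bits are $1$, it ends on wire $5$ when $F=0$ and on wire $1$ when $F=1$.

Let $L-1$ be the total number of switches. Place qubits at positions $(w,j)\in[W]\times[L]$, with one switch between each pair of consecutive columns. The switches are ordered from column $L$ to column $1$. Using Lemma 4, define $H'$ as the sum of the following terms.

1. **Potentials.** Qubit $(w,j)$ carries $(h_0)_{jj}|1\rangle\langle1|$. Qubit $(1,1)$ carries an additional $\alpha|1\rangle\langle1|$.
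2. **Bonds.** Qubits connected by the routing between columns $j$ and $j+1$ interact through $(h_0)_{j,j+1}(XX+YY)/2$. Each mask switch, and each switch that reads $z$, has its own control qubit. Its straight bonds are multiplied by $|0\rangle\langle0|$ on that control, and its crossed bonds by $|1\rangle\langle1|$. Switches that read $\kappa$ are hard-wired in the coefficients.
3. **Tails.** Beyond column $L$, each wire $w<W$ continues according to the remaining entries of $h_0$. Wire $W$ continues according to those of $h_1$. A diagonal entry is implemented as a potential. An entry $h_{ij}$ with $L\le i<j$ is implemented as $h_{ij}\sigma_i^+Z_{i+1}\cdots Z_{j-1}\sigma_j^-+\text{h.c.}$, where $\sigma^+=|1\rangle\langle0|$.

Take the $E_a$ to be all non-identity Pauli strings that can occur in terms of these forms, including both settings of the key switches. This list is explicit and independent of $\kappa$. By item 1 of Lemma 4, it is $4$-local and low-intersection. All coefficients have modulus at most $2D$.

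Remove the scalar part of $H'$, divide by $2D$ to obtain $H(\lambda_\kappa)$, and set $\tau=4\pi D$. Up to a global phase, the evolution at time $\tau$ is $U=e^{-2\pi iH'}$.

Define the basis input $x(z)$ as follows. All mask controls are $1$, and every other control holds the value of its literal of $z$. Qubit $(W,L+1)$ is $1$, and all remaining qubits are $0$.

**Lemma 5.** *$U$ fixes every state in which some mask qubit is $|0\rangle$. It fixes $|\psi_{x(z)}\rangle$ if $F(\kappa,z)=0$. If $F(\kappa,z)=1$, it maps $|\psi_{x(z)}\rangle$ to the basis state with qubits $(W,L+1)$ and $(W,L+2)$ exchanged.*

*Proof.* The controls are conserved in the computational basis. For fixed control values, the other qubits split into $W$ disjoint chains. A Jordan–Wigner transformation along each chain turns its Hamiltonian into $\sum_{ij}h_{ij}c_i^\dagger c_j$.

For the chain containing the tail of wire $W$, the matrix is $h=h_1$. For every other chain it is $h=h_0$. In either case, $\alpha\Pi$ is added if the chain ends at $(1,1)$.

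If the distinguished chain does not end at $(1,1)$, all one-particle spectra are integral by Lemma 4. Then all many-particle energies are integral, and $U=I$ on the entire control sector. By linearity, this proves the first two claims.

In the last case, the distinguished chain contains one particle in mode $e_{L+1}$, and the other chains are empty. Item 3 of Lemma 4 applies. ∎

### 3. The reduction

*Proof of Theorem 3.* We follow the usual route from cryptographic unpredictability to hardness of learning [27]. The input is a uniformly random stabilizer product state with probability $1/2$, and is $x(z)$ for uniform $z$ otherwise.

Given random examples of $F(\kappa,\cdot)$, simulate $N$ training examples as follows. For an input $x(z)$, Lemma 5 gives the output state explicitly from $z$ and $F(\kappa,z)$. For a probe, declare the output equal to the input. By Lemma 5, this is exactly correct whenever some mask qubit is $|0\rangle$. The whole simulation is therefore exact except with probability at most $N(5/6)^m$. All simulated outputs are known product states, so we can supply their expectation values and copies efficiently.

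Run the supposed learner. For a fresh $z'$, predict $F(\kappa,z')$ from the sign of its estimate of $Z_{(W,L+2)}$ on input $x(z')$. The true expectation is $(-1)^{F(\kappa,z')}$.

If Eq. (2) holds with $\varepsilon=1/20$, the mean error on this half of the distribution is at most $1/10$. By Markov's inequality, the sign is wrong with probability at most $1/10$. The total failure probability is at most

$$
\frac1{20}+\frac1{10}+N(5/6)^m<\frac13
$$

for polynomial $N$ and large $m$. This contradicts Assumption 1. ∎

## Appendix D: Quantum hardness with the original labels

*Proof of Proposition 1.* Use the five-wire program network of Appendix C, without masks, tails or potentials. Give the bonds between columns $j$ and $j+1$ the amplitude $\sqrt{j(L-j)}/L$. The input sets the controls according to a uniform $z$ and places one excitation at $(5,L)$.

The excitation moves along a perfect-transfer chain [28], whose end-to-end transition probability is $\sin^{2L-2}(t/L)$. This chain ends at $(1,1)$ exactly when $F(\kappa,z)=1$.

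Multiply each Pauli term by $Z$ on its own fresh ancilla, initialized to $|0\rangle$, and choose $P_a=X$ on that ancilla. The dynamics of the other qubits is unchanged. Each $Q_a$ contains a $Y$ on an ancilla that remains in $|0\rangle$, so its label is identically zero.

Finally, add the term $E_*=X_{(1,1)}$ with coefficient zero, and choose $P_*=Y_{(1,1)}$. Then $Q_*=2Z_{(1,1)}$, and

$$
\langle Q_*\rangle_{x,t}=2-4F(\kappa,z)\sin^{2L-2}(t/L).
$$

The family is low-intersection, and its whole label vector is computable from $t$ and $F(\kappa,z)$.

Take $T=\pi L$. The window $|t/L-\pi/2|\le1/(2\sqrt L)$ has probability $1/(\pi\sqrt L)$. On this window $\sin^{2L-2}(t/L)\ge3/4$, so the label equals $2$ if $F=0$ and is at most $-1$ if $F=1$.

A hypothesis with loss at most $\varepsilon=1/(10\pi\sqrt L)$, evaluated at a random time in the window, thus has the wrong sign with probability at most $1/10$. With $\delta=1/20$, an efficient learner would predict $F$ with probability at least $17/20$, contradicting Assumption 1. ∎
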